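# Optimal Residual Screening for Randomized Kaczmarz under Massart and Targeted Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile randomized Kaczmarz (QRK) inspects the residual of an equation and then either projects onto the equation or skips it. Battaglia et al. (arXiv:2608.27968) proved that streaming QRK tolerates about 7% Massart corruption. We ask how well *any* rule of this kind can do. For spherical rows in high dimension, we determine the optimal convergence rate at every corruption level through a scalar differential equation. The rate vanishes at a sharp threshold between 21% and 22%. Below it, the optimum is approached by a method that reads one row per iteration and draws its acceptance threshold at random. Above it, a single adversary stalls every rule forever, whatever its batch size and memory. If the adversary also chooses which rows to corrupt, the sharp threshold lies between 11% and 12%. As a consequence, the method solves fixed tall Gaussian systems with 11% arbitrary corruptions.

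## 1 Introduction

In a corrupted linear system, one wants to recover $x^*\in\mathbb R^n$ from equations $b_i=\langle a_i,x^*\rangle$, a fraction $\beta$ of which have had their right-hand sides altered arbitrarily. For unit rows, the Kaczmarz method selects an equation $(a,b)$ and projects onto it:
$$x_{k+1}=x_k-(\langle a,x_k\rangle-b)\,a. \tag{1}$$
For clean rows drawn from $\mathrm{Unif}(S^{n-1})$, each step multiplies the expected squared error by $1-1/n$ (cf. [12]). One corrupted projection, however, can undo all progress.

Haddock, Needell, Rebrova and Swartworth [7] introduced QRK, which applies (1) only if the residual is below a quantile of other residuals. For fixed tall Gaussian systems, Steinerberger [11] obtained the explicit tolerance $\beta\approx0.0056$ under a random matrix heuristic. Cai, Chen, Ma and Wu [3] showed that quantiles of $O(\log T)$ residuals suffice for $T$ iterations, and Chen, Liu, Needell and Yuan [5] gave an infinite-horizon variant. Both results assume that $\beta$ is sufficiently small.

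The closest work to ours is by Battaglia, Cai, Chen, Ma, Needell and Wu [1]. They consider streaming rows with Massart noise: each row is corrupted with probability $\beta$ by an adversary who sees the row, the solution and the iterate. Let $\Phi_q$ be the $q$-quantile of $|Z|$ for $Z\sim\mathcal N(0,1)$, and put
$$g(t)=\mathbb E[Z^2\mathbf 1_{|Z|\le t}],\qquad f(t)=t^2+2t\,\mathbb E|Z|.$$

**Theorem** ([1, Theorem 1 and Propositions 1–2], simplified for large $n$). *Streaming QRK with quantile level $q$ and batches of size $O(\log T)$ converges linearly for $T$ iterations with high probability if*
$$(1-\beta)\,g\big(\Phi_{\frac{q-\beta}{1-\beta}}\big)>\beta f\big(\Phi_{\frac q{1-\beta}}\big).$$
*The best choice of $q$ allows $\beta\approx0.069$.*

The penalty $f$ comes from an adversary who places each corrupted residual exactly at the acceptance threshold. This attack requires knowing the threshold, and a solver need not reveal it. Is 7% then a limitation of the quantile, or of projecting onto screened equations at all? More precisely:

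> Among all rules that use residuals to decide which equation to project onto, which one converges fastest, and how much corruption can it tolerate?

Other selection rules have been considered. Steinerberger [11, §4.4] suggested nonuniform selection probabilities, Battaglia and Ma [2] used two quantiles, and Chen et al. [4] gave error bounds for general non-increasing residual weights. We know of no earlier result that identifies an optimal rule or limits the whole class.

Our contributions are as follows.

1. **The optimal rate.** We construct a function $\kappa(\beta)$ such that, as $n\to\infty$, the best achievable decay of the squared error after reading $N$ rows is $\exp(-(\kappa(\beta)+o(1))N/n)$. It is attained in mean square, over an infinite horizon, with one row per iteration and no prior bound on the error (Theorem 1). No rule is faster (Theorem 2).

2. **The maximum tolerable corruption level.** Under Massart noise, $\kappa$ vanishes at a level $\beta^\sharp\in(0.21,0.22)$, three times the level in [1]. Beyond $\beta^\sharp$, the probability that a rule *ever* halves the error is exponentially small in $n$. At $\beta=0.07$, the optimal rule still has more than 41% of the uncorrupted Kaczmarz rate (Proposition 3).

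3. **Adversarial locations and fixed systems.** The same results hold, with $\beta^\sharp\in(0.11,0.12)$, when the adversary chooses the corrupted rows. The convergence guarantee extends to fixed Gaussian systems with $m\ge Cn$ rows (Corollary 1), raising the explicit tolerance of [11] about twentyfold.

Methods that give up exact projections tolerate more. The SGD method of Jeong, Needell and Rebrova [9] handles every Massart level below $1/2$, and $\ell_1$ decoding handles about 23.9% on fixed Gaussian systems [6]. Theorem 2 shows that no residual-based row selection can close the first gap.

Two ideas are borrowed. Comparing the error with a geometrically shrinking scale by Hajek's drift method [8] comes from [9]. Randomizing an outlier filter against an informed attacker appears in the data poisoning literature [10].

Section 2 sets up the model. Section 3 solves a one-step game and proves the convergence theorem and its converse. Section 4 bounds the thresholds numerically, and Section 5 concludes.

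## 2 Preliminaries

Let $\varphi(r)=\sqrt{2/\pi}\,e^{-r^2/2}$ be the density of $|Z|$, and set $\Phi_q=\infty$ for $q\ge1$. Positive constants $c,C$ may depend on fixed parameters such as $\beta$, but not on $n$, the iteration or the adversary. We write $e_k=x_k-x^*$. Projecting onto a row with residual $s=\langle a,x_k\rangle-b$ gives
$$\|e_{k+1}\|^2=\|e_k\|^2+s^2-2s\langle a,e_k\rangle. \tag{2}$$
We use the following case of the Azuma–Hoeffding inequality.

**Lemma 1.** *If each of $n$ successive events has probability at most $1/3$ given the past, then at least half of them occur with probability at most $e^{-n/18}$.*

### 2.1 Screening rules

Let $\mathcal F_k$ contain $x^*$ and everything that happened before iteration $k$. Fresh rows are i.i.d. unit vectors independent of $\mathcal F_k$.

**Definition 1.** At iteration $k$, a *screening rule* reads $B_k\ge1$ fresh equations, where $B_k$ is $\mathcal F_k$-measurable. It selects at most one of them, using $\mathcal F_k$, their signed residuals at $x_k$, and fresh randomness. It applies (1) to the selected equation, and otherwise keeps $x_k$. The number of rows read before iteration $k$ is $N_k=\sum_{j<k}B_j$.

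This covers streaming QRK, and also double-quantile, greedy and residual-weighted selection from fresh batches. The rule may not inspect the candidates' directions when selecting. Some such restriction is needed, since a solver could otherwise compute $x^*$ by another method and test each candidate against it.

The converse concerns rows from $\mathrm{Unif}(S^{n-1})$. The convergence theorem needs less.

**Definition 2.** A distribution on $S^{n-1}$ is *$\alpha$-Gaussian* if, for every unit vector $u$, the variable $W=\sqrt n|\langle a,u\rangle|$ satisfies
$$\mathbb EW^2\le2,\qquad \sup_t|\mathbb P(W\le t)-\mathbb P(|Z|\le t)|\le\alpha.$$

For each $\alpha>0$, the uniform distribution is $\alpha$-Gaussian when $n$ is large. Integrating the difference of the tails shows that every Lipschitz function $\psi$ satisfies
$$|\mathbb E\psi(W)-\mathbb E\psi(|Z|)|\le \mathrm{Lip}(\psi)\int_0^\infty\min\{\alpha,2t^{-2}\}\,dt\le3\sqrt\alpha\,\mathrm{Lip}(\psi). \tag{3}$$

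### 2.2 Corruption models

Each observation is $b=\langle a,x^*\rangle+\xi\epsilon$ with $\xi\in\{0,1\}$.

**Definition 3.** A possibly randomized adversary chooses the values $\epsilon$ knowing $\mathcal F_k$ and the current rows and indicators.

- Under *Massart noise*, as in [1], the indicators are i.i.d. $\mathrm{Bernoulli}(\beta)$, independent of $\mathcal F_k$ and the rows.
- Under *targeted corruption*, the adversary also chooses the indicators after seeing the rows, subject to $\mathbb P(\xi=1\mid\mathcal F_k)\le\beta$ for each row.

The solver's randomness at iteration $k$ is drawn after the equations are delivered.

To treat both models together, let $t_\beta=\Phi_{1-\beta}$ and define
$$\begin{array}{lll}
\text{Massart:}&\nu=(1-\beta)\varphi,&\zeta(u)=\Phi_{u/\beta},\\[2pt]
\text{targeted:}&\nu=\varphi\,\mathbf 1_{[0,t_\beta]},&\zeta(u)=\Phi_{1-\beta+u}.
\end{array} \tag{4}$$
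The density $\nu$ describes the normalized residual magnitudes of clean rows. As $u$ runs through $(0,\beta)$, $\zeta(u)$ lists in increasing order the magnitudes that the corrupted rows had before corruption. The second line corresponds to corrupting the rows with the largest true residuals. Unless a model is named, every statement below holds in both.

## 3 Main Results

### 3.1 The one-step game

Measure residuals in units of $\|e_k\|/\sqrt n$ and squared errors in units of $\|e_k\|^2/n$. By (2), a clean row with residual magnitude $r$ gains $r^2$. A corrupted row with true magnitude $y$ that displays magnitude $r$ costs at most $r(r+2y)$, with equality if it displays the wrong sign.

Call $p:(0,\infty)\to[0,\infty)$ a *weight* if it is measurable and $r(1+r)p(r)$ is bounded. When $p\le1$, we read $p(r)$ as the probability of accepting a residual of magnitude $r$. Define
$$G_p(y)=y^2p(y),\qquad L_p(y)=\sup_{r>0}\,r(r+2y)p(r).$$
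Then $G_p$ is bounded, and $L_p$ is non-decreasing and Lipschitz. The worst-case expected gain is
$$J_\beta(p)=\inf_\chi\int_0^\infty\big[(1-\chi)G_p-\chi L_p\big]\varphi\,dy.$$
Under Massart noise the only choice is $\chi\equiv\beta$. Under targeted corruption, $\chi$ ranges over $[0,1]$-valued functions with $\int\chi\varphi\le\beta$. For example, under Massart noise $J_\beta(\mathbf 1_{(0,t]})=(1-\beta)g(t)-\beta f(t)$.

To make the residual value $r$ worthless, the adversary must add corrupted density $\nu(r)\,r/(r+2y)$ there. Suppose it works downward from $r=\infty$ and spends its rows in increasing order of $y$. The mass $w(r)$ spent on $[r,\infty)$ then obeys the *balance equation*
$$w(r)=\int_r^\infty\frac{s\,\nu(s)}{s+2z(s)}\,ds,\qquad z(s)=\zeta(w(s)). \tag{5}$$

**Lemma 2.** *For $\beta\in(0,1)$, equation (5) has a unique solution. It is absolutely continuous and non-increasing, and $0<w(0)\le\beta$.*

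*Proof.* On the support of $\nu$, substitute $v=\int_r^\infty\nu$. The equation becomes
$$\frac{dw}{dv}=\frac{r(v)}{r(v)+2\zeta(w)},\qquad w|_{v=0}=0.$$
The right side lies in $[0,1]$ and is measurable in $v$. For $0<v<1-\beta$ it is continuous and non-increasing in $w$. Carathéodory's theorem gives existence. The squared difference of two solutions is non-increasing, which gives uniqueness. Finally, the right side is positive for $w<\beta$ and zero for $w\ge\beta$. ∎

Let $r_0$ be the largest $r$ with $w(r)=\beta$, or $r_0=0$ if there is none. This is where the adversary runs out of rows. Define
$$\kappa(\beta)=\int_0^{r_0}r^2\nu(r)\,dr,\qquad h(r)=\exp\Big(-\int_0^r\frac{ds}{s+2z(s)}\Big),\qquad p^*(r)=\min\Big\{1,\frac{r_0h(r)}r\Big\}. \tag{6}$$
Thus $\kappa=(1-\beta)g(r_0)$ under Massart noise and $\kappa=g(r_0)$ under targeted corruption. On $(0,r_0)$ we have $z=\infty$ and $h=p^*=1$. If $r_0>0$, then $p^*$ decreases continuously from $1$ to $0$, so it is the tail function of a random threshold.

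**Proposition 1** (Value of the game). *The maximum of $J_\beta(p)$ over weights $p\le1$ is $\kappa(\beta)$, and it is attained by $p^*$. The function $G_{p^*}$ is non-decreasing and Lipschitz.*

*Proof.* Put
$$\bar J(p)=\int_0^\infty G_p\,\nu\,dr-\int_0^\beta L_p(\zeta(u))\,du.$$
Under Massart noise, $J_\beta=\bar J$. Under targeted corruption, the choice $\chi=\mathbf 1_{(t_\beta,\infty)}$ gives $J_\beta(p)\le\bar J(p)$. This choice is a minimizer whenever $G_p+L_p$ is non-decreasing, and then equality holds.

Substituting $u=w(r)$, we obtain
$$\int_0^\beta L_p(\zeta(u))\,du\ \ge\ \int_{r_0}^\infty L_p(z(r))\frac{r\,\nu(r)}{r+2z(r)}\,dr\ \ge\ \int_{r_0}^\infty r^2p(r)\nu(r)\,dr. \tag{7}$$
Hence $J_\beta(p)\le\int_0^{r_0}r^2p\,\nu\le\kappa(\beta)$ for $p\le1$. If $r_0=0$, then $p^*=0$ attains this bound.

Now suppose that $w(0)=\beta$, which holds whenever $r_0>0$. The first inequality in (7) is then an equality. For $y\ge0$,
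$$\frac d{dr}\big[(r+2y)h(r)\big]=h(r)\Big(1-\frac{r+2y}{r+2z(r)}\Big) \tag{8}$$
has the sign of $z(r)-y$. Taking $y=0$ shows that $rh(r)$ is non-decreasing and $1$-Lipschitz. It is bounded because its logarithmic derivative is at most $2z(r)/r^2$, which is integrable at infinity. So $\hat p(r)=h(r)/r$ is a weight with $G_{\hat p}$ non-decreasing.

Since $z$ is non-increasing, (8) also shows that for each $r>r_0$ the supremum defining $L_{\hat p}(z(r))$ is attained at $r$. Both inequalities in (7) are therefore equalities for $\hat p$, and
$$J_\beta(\hat p)=\int_0^{r_0}r\,\nu(r)\,dr\ge0\qquad\text{whenever }w(0)=\beta. \tag{9}$$

Finally, let $r_0>0$. Then $p^*\le r_0\hat p$, with equality on $[r_0,\infty)$, so (7) is an equality for $p^*$ as well. The function $G_{p^*}$ equals $r^2$ up to $r_0$ and $r_0rh(r)$ afterwards, so it is non-decreasing and Lipschitz. Hence $J_\beta(p^*)=\bar J(p^*)=\kappa(\beta)$. ∎

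**Proposition 2** (Maximum tolerable corruption level). *Let $\beta^\sharp=\sup\{\beta:\kappa(\beta)>0\}$.*

1. *If some weight $p$, not necessarily bounded by $1$, has $J_\beta(p)>0$, then $\kappa(\beta)>0$.*
2. *We have $0<\beta^\sharp\le1/4$. If $\beta<\beta^\sharp$, then $\kappa(\beta)>0$. If $\beta>\beta^\sharp$, then $w(0)<\beta$.*
3. *Under Massart noise, $\kappa(\beta)\asymp(\beta^\sharp-\beta)^{3/2}$ as $\beta\uparrow\beta^\sharp$.*

*Proof.* (1) Let $p_\eta=\min\{1,\eta p\}$. Then $L_{p_\eta}\le\eta L_p$, and $G_{p_\eta}/\eta\uparrow G_p$ as $\eta\downarrow0$. Therefore $J_\beta(p_\eta)/\eta\ge J_\beta(p)-o(1)>0$ for small $\eta$.

(2) Each $J_\beta(p)$ is non-increasing in $\beta$, hence so is $\kappa$. The weight $\mathbf 1_{(0,1]}$ has positive gain for small $\beta$. Taking $r=y$ gives $L_p\ge3G_p$, so the choice $\chi\equiv\beta$ yields $J_\beta(p)\le0$ for $\beta\ge1/4$.

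Suppose that $w(0)=\beta$. Since $G_{\hat p}+L_{\hat p}$ is positive and non-decreasing, (9) gives $J_{\beta'}(\hat p)>0$ for every $\beta'<\beta$. By part 1, $\beta\le\beta^\sharp$.

(3) Here $\kappa$ is a maximum of affine functions of $\beta$. It is thus convex and locally Lipschitz, and $\kappa(\beta^\sharp)=0$. At each point of differentiability below $\beta^\sharp$,
$$-\kappa'(\beta)=\mathbb E\big[G_{p^*}(|Z|)+L_{p^*}(|Z|)\big].$$
We have $G_{p^*}(y)\le r_0y$ and $L_{p^*}(y)\ge2r_0y$. Also $\beta\,\mathbb EL_{p^*}\le\mathbb EG_{p^*}$, because $\kappa\ge0$. Near $\beta^\sharp$ it follows that $-\kappa'\asymp r_0$, while $\kappa=(1-\beta)g(r_0)\asymp r_0^3$. So $-(\kappa^{2/3})'\asymp1$ almost everywhere, and integration proves the claim. ∎

**Remark 1** (The role of randomization). A Massart adversary who knows the threshold $t$ holds the gain to $(1-\beta)g(t)-\beta f(t)$. Even a perfectly tuned visible threshold therefore loses its positive gain at $\beta=\max_t g(t)/(g(t)+f(t))\approx0.095$. The rest of the improvement, up to $\beta^\sharp>0.21$, comes from hiding the threshold.

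### 3.2 Convergence with a random threshold

The game measures residuals relative to the unknown $\|e_k\|$. We replace it by a scale $\sigma_k$ that shrinks on a schedule. The rule is well tuned whenever the error approaches $\sigma_k$ from below, and this keeps the error from crossing. An occasional reset repairs a scale that is too small.

> **Algorithm 1** (Random-threshold Kaczmarz)
>
> **Input:** $x_0$, a scale $\sigma_0>0$, a level $\beta<\beta^\sharp$, a rate $\gamma\in(0,\kappa(\beta))$, and a cap $M>1$.
>
> For $k=0,1,2,\dots$:
> 1. Read one equation $(a_k,b_k)$ and set $R_k=\sqrt n(\langle a_k,x_k\rangle-b_k)/\sigma_k$.
> 2. Draw a fresh $\Theta_k$ with $\mathbb P(\Theta_k\ge r)=p^*(r)$.
> 3. If $|R_k|\le\min\{\Theta_k,M\}$, apply (1). Otherwise set $x_{k+1}=x_k$.
> 4. Set $\sigma_{k+1}=e^{-\gamma/(2n)}\sigma_k$.
> 5. *(Reset.)* If $n$ divides $k+1$ and more than half of the last $n$ values $|R_j|$ exceed $8$, multiply $\sigma_{k+1}$ by $n^2$.

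This is a screening rule with $B_k=1$. Besides the iterate, it maintains one scalar and two counters.

Call each block of $n$ iterations an *epoch*. The next two lemmas are stated for the first epoch, and they apply to any epoch conditionally on its past. Write
$$Y_k=\|e_k\|/\sigma_k,\qquad U_k=Y_k^2,\qquad W_k=\sqrt n\,\big|\langle a_k,e_k/\|e_k\|\rangle\big|\le\sqrt n,$$
using any fixed direction if $e_k=0$. In these lemmas, $Y_n$ and $U_n$ are evaluated before a possible reset.

**Lemma 3** (Drift near the scale). *There are $M>1$, $\alpha\in(0,0.05]$ and $\eta\in(0,1)$, depending only on $\beta$ and $\gamma$, such that the following hold for $\alpha$-Gaussian rows, large $n$ and $k<n$.*

1. *If $U_k\le2$, then $n|U_{k+1}-U_k|\le C(1+W_k)$.*
2. *If $|U_k-1|\le\eta$, then $n\,\mathbb E[U_{k+1}-U_k\mid\mathcal F_k]\le-c$.*

*Proof.* Let $S_k=\sqrt n\langle a_k,e_k\rangle/\sigma_k$, so that $|S_k|=Y_kW_k$. By (2),
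$$U_{k+1}=e^{\gamma/n}\Big(U_k+\frac{\Delta_k}n\Big),\qquad \Delta_k=(R_k^2-2R_kS_k)\,\mathbf 1_{|R_k|\le\min\{\Theta_k,M\}}. \tag{10}$$
Since $|\Delta_k|\le M^2+2MY_kW_k$, part 1 follows.

Put $\lambda=(\kappa(\beta)-\gamma)/4$ and choose $M$ with $\mathbb E[Z^2\mathbf 1_{|Z|>M-1}]\le\lambda$. Define the Lipschitz functions
$$\tilde G(y)=G_{p^*}(y)\min\{1,(M-y)_+\},\qquad H=G_{p^*}+L_{p^*}.$$
Average $\Delta_k$ over $\Theta_k$ alone. For a clean row the result is at most $-\tilde G(|S_k|)$, and for a corrupted row it is at most $L_{p^*}(|S_k|)$. In both cases it is at most $-\tilde G(|S_k|)+\xi_kH(|S_k|)$. Consequently,
$$\mathbb E[\Delta_k\mid\mathcal F_k]\le\mathbb E[\psi(Y_kW_k)\mid\mathcal F_k],\qquad
\psi=\begin{cases}-\tilde G+\beta H&\text{(Massart)},\\ -\tilde G+\beta H(t_\beta)+(H-H(t_\beta))_+&\text{(targeted)}.\end{cases}$$
The targeted case uses $\xi H\le\xi H(t_\beta)+(H-H(t_\beta))_+$.

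Since $H$ is non-decreasing, in both models
$$\mathbb E\psi(|Z|)=-J_\beta(p^*)+\mathbb E(G_{p^*}-\tilde G)(|Z|)\le-\kappa(\beta)+\lambda.$$
By (3), replacing $|Z|$ with $Y_kW_k$ changes this expectation by at most $\mathrm{Lip}(\psi)(\sqrt2\,|Y_k-1|+3\sqrt\alpha)$. Choose $\alpha$ and $\eta\le\lambda$ so that this change is at most $\lambda$ when $|U_k-1|\le\eta$. Then $\mathbb E[\Delta_k\mid\mathcal F_k]\le-\gamma-2\lambda$. As $\gamma<1$, (10) gives
$$n\,\mathbb E[U_{k+1}-U_k\mid\mathcal F_k]\le\gamma(1+\eta)-\gamma-2\lambda+O(1/n)\le-\lambda/2.\qquad∎$$

**Lemma 4** (One epoch). *In the setting of Lemma 3, each of the following conclusions holds with probability at least $1-e^{-c\sqrt n}$.*

1. *If $Y_0\le1$, then $U_k\le2$ for all $k\le n$, $U_n\le1$, and there is no reset.*
2. *If $Y_0>Y^*:=200+4M$, then there is a reset.*

*Proof.* (1) Let $X_k=\sqrt n(U_{k+1}-U_k)$. When $U_k\le2$, Lemma 3 gives $|X_k|\le C$ and $\mathbb E[X_k^2\mid\mathcal F_k]\le C/n$. If $|U_k-1|\le\eta$, it follows that
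$$\mathbb E[e^{X_k}\mid\mathcal F_k]\le1+\mathbb E[X_k\mid\mathcal F_k]+C/n\le e^{-c/\sqrt n}.$$
If $U_k<1-\eta$, then $e^{\sqrt n(U_{k+1}-1)}\le Ce^{-\eta\sqrt n}$.

Let $\tau$ be the first $k$ with $U_k>1+\eta$, and set $E_k=\mathbb E[e^{\sqrt n(U_k-1)}\mathbf 1_{\tau\ge k}]$. Then $E_0\le1$ and $E_{k+1}\le e^{-c/\sqrt n}E_k+Ce^{-\eta\sqrt n}$. Therefore
$$E_k\le e^{-ck/\sqrt n}+Cne^{-\eta\sqrt n}\qquad(k\le n).$$
By Markov's inequality, $\mathbb P(\tau\le n)\le e^{-\eta\sqrt n}\sum_{k\le n}E_k$ and $\mathbb P(\tau>n,\,U_n>1)\le E_n$. Both are at most $e^{-c\sqrt n}$ for large $n$.

Recall that $\beta<1/4$. By Chebyshev's inequality, the event $\{U_k\le2,\ |R_k|>8\}$ has conditional probability at most $\beta+4/64<1/3$. Lemma 1 now excludes a reset, at an additional cost of $e^{-n/18}$ in probability.

(2) Each step has length at most $M\sigma_k/\sqrt n$. Taking the component of $e_{k+1}$ along $e_k$ gives $\|e_{k+1}\|\ge\|e_k\|-M\sigma_kW_k/n$, and hence $Y_{k+1}\ge Y_k-MW_k/n$.

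Since $W_k\le\sqrt n$, we have $\mathbb E[e^{W_k/\sqrt n}\mid\mathcal F_k]\le1+(e-1)\sqrt{2/n}\le e^{3/\sqrt n}$. Thus $\sum_{k<n}W_k\le4n$ with probability at least $1-e^{-\sqrt n}$. On that event, $Y_k\ge200$ throughout the epoch.

The event $\{Y_k\ge200,\ |R_k|\le8\}$ has conditional probability at most $\beta+\mathbb P(|Z|\le0.04)+\alpha\le1/3$. Lemma 1 completes the proof. ∎

**Theorem 1** (Convergence). *Fix $\beta<\beta^\sharp$ and $0<\rho<\gamma<\kappa(\beta)$. There are $M,\alpha,c,n_0$ such that the following holds for $n\ge n_0$, all $\alpha$-Gaussian row distributions and all adversaries. For every $x_0$ and $\sigma_0>0$, Algorithm 1 satisfies*
$$\mathbb E\|e_k\|^2\le n^6\max\Big\{\sigma_0^2,\frac{\|e_0\|^4}{\sigma_0^2}\Big\}\,e^{-\rho k/n}\qquad\text{for all }k\ge0.$$
*If $\sigma_0\ge\|e_0\|$, then for every $T\ge1$, with probability at least $1-Te^{-c\sqrt n}$,*
$$\|e_k\|^2\le2\sigma_0^2e^{-\gamma k/n}\qquad\text{for all }k\le T.$$

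*Proof.* The second claim follows by applying Lemma 4(1) to successive epochs.

For the first, let $\sigma$ and $Y$ be the values at the start of epoch $j$. Let $\ell$ be the least nonnegative integer with $Y\le n^\ell$, and define $V_j=\sigma^2n^{4\ell}$. Throughout the epoch,
$$\|e_k\|\le\sigma(Y+M\sqrt n)\le(1+M\sqrt n)\sqrt{V_j}. \tag{11}$$
The final ratio $\tilde Y$, before any reset, is therefore at most $2(Y+M\sqrt n)$. For large $n$, this gives $\tilde Y\le n^{\ell+1}$ always, and $\tilde Y\le n$ when $Y\le Y^*$.

Without a reset, $\sigma^2$ is multiplied by $e^{-\gamma}$ over the epoch and $\ell$ grows by at most one. With a reset, $\sigma^2$ is multiplied by $n^4e^{-\gamma}$ and the new level is at most $\max\{\ell-1,0\}$. In either case $V_{j+1}\le n^4e^{-\gamma}V_j$.

The stronger bound $V_{j+1}\le e^{-\gamma}V_j$ holds with conditional probability at least $1-e^{-c\sqrt n}$, as three cases show.

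- If $Y\le1$, Lemma 4(1) gives no reset and level $0$.
- If $1<Y\le Y^*$, then $\ell=1$. The new level is at most $1$ without a reset and is $0$ with one, so the bound holds surely.
- If $Y>Y^*$, Lemma 4(2) gives a reset, which lowers the level.

For large $n$, we conclude that
$$\mathbb EV_{j+1}\le e^{-\gamma}\big(1+n^4e^{-c\sqrt n}\big)\,\mathbb EV_j\le e^{-\rho}\,\mathbb EV_j.$$
Combine this with (11), with $V_0\le\sigma_0^2\max\{1,nY_0\}^4$, and with $e(1+M\sqrt n)^2\le n^2$. ∎

**Corollary 1** (Fixed systems). *Take $\kappa$ and $\beta^\sharp$ from the targeted model, and fix $\beta,\rho,\gamma$ as in Theorem 1. Let $n$ be large, and let $A$ have $m\ge Cn$ i.i.d. rows from $\mathrm{Unif}(S^{n-1})$. With probability at least $1-Ce^{-cm}$ over $A$, the following holds for all $x^*$ and all $b$ with $\|b-Ax^*\|_0\le\beta m$. Algorithm 1, sampling rows uniformly with replacement, satisfies both conclusions of Theorem 1.*

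*Proof.* Given $A$, this is an instance of targeted corruption whose row distribution is the empirical distribution of the rows. It suffices to show that this distribution is $\alpha$-Gaussian.

The slabs $\{a:|\langle a,u\rangle|\le t\}$ have VC dimension $O(n)$. By [13, Theorem 8.3.23], the largest difference between their empirical and true probabilities has mean $O(\sqrt{n/m})$. By the bounded differences inequality, it is at most $\alpha/2$ with probability at least $1-e^{-cm}$. The uniform distribution is itself $\alpha/2$-Gaussian for large $n$.

Finally, the rows of $\sqrt nA$ are isotropic and sub-Gaussian. So [13, Theorem 4.6.1] gives $n\|A\|^2\le2m$ with probability at least $1-2e^{-cm}$. ∎

### 3.3 No screening rule does better

The adversary behind (5) cancels the expected gain at each residual value above $r_0$ separately. For this reason, neither large batches nor memory can help the solver.

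**Theorem 2** (Converse). *Let the rows be drawn from $\mathrm{Unif}(S^{n-1})$. Fix $\beta\in(0,1)$ and $\rho$ such that either*

*(a) $\rho>\kappa(\beta)$, or*

*(b) $\rho=0$ and $\beta>\beta^\sharp$.*

*There is $\theta>0$ and, for each large $n$, one adversary such that every screening rule started at $x_0\ne x^*$ satisfies*
$$\mathbb P\Big(\exists k\ge0:\ \|e_k\|^2\le\delta\,e^{-\rho N_k/n}\|e_0\|^2\Big)\le\delta^{\theta n}\qquad\text{for all }\delta\in(0,1).$$

*Proof.* We build an adversary for which a discounted negative power of the error is a supermartingale.

*Step 1: the finite-dimensional deficit.* Given $\mathcal F_k$, let $Z_n=\sqrt n\langle a,e_k\rangle/\|e_k\|$. The density of $|Z_n|$ is $c_n(1-r^2/n)_+^{(n-3)/2}$, where $c_n\to\sqrt{2/\pi}$. Let $F_n$ be its distribution function, and define $\nu_n,\zeta_n$ by (4) with $|Z_n|$ in place of $|Z|$. Then $\nu_n\to\nu$ almost everywhere and $\zeta_n\to\zeta$ on $[0,\beta)$.

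We keep the solution $w$ of the Gaussian equation (5). Put $v_n(r)=r\big(r+2\zeta_n(w(r))\big)$ for $r>r_0$, and
$$d(r)=\Big[\nu_n(r)\Big(1-\frac{r^2}n\Big)^{-\theta n-1}-\frac{|w'(r)|}{r^2}\cdot\frac{v_n(r)}{1+\theta v_n(r)}\Big]_+.$$
The first term is taken to be zero for $r\ge\sqrt n$, and the second for $r\le r_0$.

For $\theta\le1/8$ and large $n$, we have $d(r)\le(1-r^2/n)_+^{n/4}\le e^{-r^2/4}$. As $\theta\to0$ and $n\to\infty$ jointly, (5) gives $d\to\nu\mathbf 1_{(0,r_0)}$ almost everywhere. In case (b), Proposition 2 gives $w(0)<\beta$, and hence $r_0=0$. By dominated convergence, we can fix $\theta\le1/8$ such that, for all large $n$,
$$\int r^2d(r)\,dr\le\rho\ \text{ in case (a)},\qquad\int(1+r^2)d(r)\,dr\le\beta-w(0)\ \text{ in case (b)}. \tag{12}$$
Set $\pi=0$ in case (a) and $\pi(r)=(1+r^2)d(r)$ in case (b). Assume also that $\theta n\ge1$.

*Step 2: the adversary.* The rows of a batch are treated independently. Under Massart noise, give each corrupted row the label $u=\beta F_n(|Z_n|)$. Under targeted corruption, corrupt exactly the rows with $F_n(|Z_n|)>1-\beta$, and use the label $u=F_n(|Z_n|)-(1-\beta)$.

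In both models, the labels are distributed according to Lebesgue measure on $(0,\beta)$, and a row with label $u$ has $|Z_n|=\zeta_n(u)$. Clean rows contribute the density $\nu_n$ to $|Z_n|$.

Let $R=\sqrt n(\langle a,x_k\rangle-b)/\|e_k\|$. On a corrupted row, the adversary sets $R=-r\,\mathrm{sign}(Z_n)$, choosing $r$ as follows.

- If $u<w(0)$, it takes the unique $r$ with $w(r)=u$. These rows contribute the density $|w'|$ to $|R|$.
- The other corrupted rows have total mass $\beta-w(0)$. For these it draws $r$ independently, so that they contribute the density $\pi$, and places any remaining mass at $r=0$. This is possible by (12).

*Step 3: one row.* By (2), projecting onto a row multiplies $\|e_k\|^2$ by
$$K=\begin{cases}1-R^2/n&\text{if the row is clean},\\ 1+r(r+2|Z_n|)/n&\text{if it is corrupted}.\end{cases}$$
In particular $K>0$ almost surely, so the error never vanishes. The mean value theorem and Bernoulli's inequality give, respectively,
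$$\Big(1-\frac{r^2}n\Big)^{-\theta n}-1\le\theta r^2\Big(1-\frac{r^2}n\Big)^{-\theta n-1},\qquad\Big(1+\frac vn\Big)^{-\theta n}-1\le-\frac{\theta v}{1+\theta v}\quad(v\ge0).$$

Let $\Gamma=\mathbb E[K^{-\theta n}-1\mid R,\mathcal F_k]$. The sign of $R$ is uniform and independent of $(K,|R|)$, so $\Gamma$ is a function of $|R|$. It vanishes when $R=0$. For $r>0$, the product of $\Gamma(r)$ with the density of $|R|$ is at most
$$\theta r^2\nu_n(r)\Big(1-\frac{r^2}n\Big)^{-\theta n-1}-|w'(r)|\frac{\theta v_n(r)}{1+\theta v_n(r)}-\pi(r)\frac{\theta r^2}{1+r^2}\ \le\ \theta r^2\Big(d(r)-\frac{\pi(r)}{1+r^2}\Big).$$
In case (b) the right side is zero, and in case (a) we apply (12). In both cases, $\mathbb E[\Gamma_+\mid\mathcal F_k]\le\theta\rho$.

*Step 4: arbitrary rules.* Given $\mathcal F_k$, the pairs $(K_i,R_i)$ in a batch are independent. Given also the residuals, the selection is independent of the factors $K_i$. Conditioning on the residuals and bounding the selected $\Gamma(|R_i|)$ by the sum of all positive parts, we get
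$$\mathbb E\Big[\Big(\frac{\|e_{k+1}\|^2}{\|e_k\|^2}\Big)^{-\theta n}\,\Big|\,\mathcal F_k\Big]\le1+\sum_{i=1}^{B_k}\mathbb E\big[\Gamma(|R_i|)_+\mid\mathcal F_k\big]\le e^{\theta\rho B_k}.$$
Thus $e^{-\theta\rho N_k}(\|e_k\|^2/\|e_0\|^2)^{-\theta n}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches $\delta^{-\theta n}$ with probability at most $\delta^{\theta n}$. ∎

Together, Theorems 1 and 2 identify $\kappa(\beta)$ as the optimal rate and $\beta^\sharp$ as the sharp threshold for screening rules in high dimension.

## 4 Numerical Bounds

A coarse numerical integration of (5) suggests $\beta^\sharp\approx0.213$ under Massart noise and $\beta^\sharp\approx0.115$ under targeted corruption. The bounds below do not rely on it. They use only $\varphi'(y)=-y\varphi(y)$ and
$$\int_s^te^{\lambda y}\varphi(y)\,dy=2e^{\lambda^2/2}\,\mathbb P(s-\lambda<Z<t-\lambda),$$
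so each decimal can be checked against a table of the normal distribution.

**Proposition 3.** *Under Massart noise, $0.21<\beta^\sharp<0.22$ and $\kappa(\beta)\ge0.808-5.55\beta$. In particular, $\kappa(0.07)>0.41$. Under targeted corruption, $0.11<\beta^\sharp<0.12$.*

*Proof. Lower bounds.* The weight $p(r)=e^{-r/s}/r$ has
$$G_p(y)=ye^{-y/s},\qquad L_p(y)=\begin{cases}se^{2y/s-1},&y\le s/2,\\2y,&y>s/2.\end{cases}$$

Under Massart noise, take $s=3$. Then $\mathbb EG_p(|Z|)>0.5375$ and $\mathbb EL_p(|Z|)<2.0210$. So $J_\beta(p)>0$ at $\beta=0.21$ and slightly beyond, and Proposition 2(1) applies.

Under targeted corruption, take $s=5$ and $t_\beta=1.59$, so that $\beta>0.111$. The function $G_p+L_p$ is non-decreasing, and
$$\int_0^{1.59}G_p\varphi>0.477,\qquad\int_{1.59}^\infty L_p\varphi<0.466.$$
Again $J_\beta(p)>0$.

For the rate bound, take $p(r)=\min\{1,\frac{1.5}{r}e^{-(r-1.5)/3}\}$. Then $L_p(y)=4.5e^{2y/3-1/2}$ for $y\le0.75$, and $L_p(y)=2.25+3y$ otherwise. This gives $\mathbb EG_p>0.808$ and $\mathbb EL_p<4.741$, and Proposition 1 yields the claim.

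*Upper bounds.* Let $\mu=\varphi-\nu$, so that $\bar J(p)=\int G_p\nu-\int L_p\mu$. Partition the support of $\nu$ into intervals $I_i$, with $\nu$-mass $P_i$ and mean $\bar r_i$. Partition the support of $\mu$ into intervals $I_i'$, with $\mu$-mass $Q_i$ and mean $\bar y_i$.

Let $\bar L_i$ be the $\mu$-average of $L_p$ over $I_i'$. Averaging the definition of $L_p$ gives $r(r+2\bar y_i)p(r)\le\bar L_i$. By concavity of $r/(r+2\bar y_i)$,
$$\int_{I_i}G_p\,\nu\le\bar L_i\frac{P_i\bar r_i}{\bar r_i+2\bar y_i}=\frac1{\omega_i}\int_{I_i'}L_p\,\mu,\qquad\omega_i:=\frac{Q_i(\bar r_i+2\bar y_i)}{P_i\bar r_i}.$$
If every $\omega_i\ge1$, summing gives $J_\beta(p)\le0$ for all weights, so $\kappa(\beta)=0$. The following partitions have this property.

| Model | $I_i$ | $I_i'$ | $\omega_i$ |
|---|---|---|---|
| Massart, $\beta=0.22$ | $[0,0.5]$ | $[1.75,\infty)$ | 1.097 |
| | $[0.5,1]$ | $[1,1.75]$ | 1.021 |
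| | $[1,1.5]$ | $[0.5,1]$ | 1.013 |
| | $[1.5,2]$ | $[0.2,0.5]$ | 1.009 |
| | $[2,\infty)$ | $[0,0.2]$ | 1.065 |
| Targeted, $t_\beta=1.56$ (so $\beta<0.119$) | $[0,0.9]$ | $[1.93,\infty)$ | 1.017 |
| | $[0.9,1.56]$ | $[1.56,1.93]$ | 1.021 |

The Massart ratios remain above $1$ for $\beta$ slightly below $0.22$, which gives the strict inequality. ∎

## 5 Conclusion

We determined the best convergence rate and the largest corruption level available to Kaczmarz methods that screen fresh spherical rows by their residuals. The optimal rule accepts every residual below $r_0$ and accepts larger ones with a decreasing probability. The optimal adversary makes all those larger residuals worthless. Under Massart noise, the resulting limit is about 21%, strictly between the 7% known for QRK and the 50% reached by methods that control their step lengths.

The converse uses fresh rows and an adversary who follows the iterate, as the model of [1] permits. It does not show that the level in Corollary 1 is optimal when the right-hand side is fixed in advance. Finding the optimal rule in that setting, and in small dimensions, remains open.

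## References

1. E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell and T. Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.
2. E. Battaglia and A. Ma. Reverse quantile-RK and its application to quantile-RK. arXiv:2410.13395, 2024.
3. J.-F. Cai, J. Chen, A. Ma and T. Wu. On the subsample size of quantile-based randomized Kaczmarz. *SIAM J. Matrix Anal. Appl.* 47(2):802–823, 2026.
4. J. Chen, Z. Cheng, Y. He, A. Kryshchenko, J. T. Chi, A. Ma and J. Haddock. Weighted randomized Kaczmarz for sparsely corrupted linear systems. arXiv:2611.03889, 2026.
5. J. Chen, J. Liu, D. Needell and M. Yuan. Quantile randomized Kaczmarz with logarithmic subsample size and infinite-horizon convergence. arXiv:2612.37943, 2026.
6. C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *Proc. STOC*, 2007.
7. J. Haddock, D. Needell, E. Rebrova and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. *SIAM J. Matrix Anal. Appl.* 43(2):605–637, 2022.
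8. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14(3):502–525, 1982.
9. H. Jeong, D. Needell and E. Rebrova. Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204, 2024.
10. Y. Ou and R. Samavi. Mixed strategy game model against data poisoning attacks. arXiv:1906.02872, 2019.
11. S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. *Inf. Inference* 12(1):448–465, 2023.
12. T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15:262–278, 2009.
13. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
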